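\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\mN}{\mathcal N}
\newcommand{\mH}{\mathcal H}
\newcommand{\mF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\tr}{tr}
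\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Recurrent ReLU Networks Preserve Expected Length\\ up to Depth $\sqrt{\text{Width}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network with independent, He-initialized layers does not stretch curves on average, however deep it is. A recurrent network applies one weight matrix over and over, and the known proofs do not apply to it. We determine, up to logarithmic factors, how long the conclusion survives. Consider a bias-free ReLU network of width $n$ that applies the same He-initialized matrix $T$ times. For $T\le\sqrt n/\mathrm{polylog}(n)$, we prove that lengths and volumes are preserved, both in expectation and with high probability. For $\sqrt n\,\mathrm{polylog}(n)\le T\le n/\mathrm{polylog}(n)$, we prove that the expected length distortion is $\exp[\widetilde\Theta(T^2/n)]$, and so grows faster than exponentially in depth. The main tool is a cancellation estimate for a Gaussian matrix acting on vectors that it has itself produced. It controls a nonlinear iteration for polynomially many steps, although the linearized dynamics do not contract.
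\end{abstract}

\section{Introduction}

A simple test of whether a randomly initialized network computes a tame function is to feed it a curve and measure the curve that comes out. Hanin, Jeong and Rolnick \cite{HJR} carried out this test for fully connected ReLU networks at He initialization \cite{He}. At width $n$ and depth $L$, they found that the expected length distortion is a constant times approximately $\exp[-5L/8n]$. Depth therefore has no visible effect until it is comparable to the width, and it never makes the mean grow.

That result depends on drawing new weights in every layer, and its authors left recurrent networks open. Yet recurrent networks are where depth most easily becomes large, since another step costs no parameters. We treat the basic recurrent model, in which one ReLU layer is iterated $T$ times.

Our contributions are as follows, with $C$ a universal constant:
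\begin{enumerate}
\item For $T\le\sqrt n/\log^Cn$, the expected length distortion is that of a network with independent layers, up to a relative error $(T/\sqrt n)\log^Cn$ (Thm.~\ref{T:mean-informal}).
\item The exponent $1/2$ is sharp. For $\sqrt n\log^Cn\le T\le n/\log^Cn$, the logarithm of the expected distortion has order $T^2/n$, up to logarithmic factors (Thm.~\ref{T:mean-informal}).
\item The logarithm of the local distortion has Gaussian tails on the scale $T/\sqrt n$. This controls all moments (Thm.~\ref{T:moments-informal}) and the distortion of volumes (Thm.~\ref{T:vol-informal}).
\end{enumerate}

Both the answer and the method differ from those of \cite{HJR}. The answer differs because a finite-width error that is repeated $T$ times is much larger than a sum of $T$ independent errors. The method differs because the Jacobian is no longer a product of independent matrices. Each factor contains the same matrix, together with an activation pattern that depends on it discontinuously. Bounding the steps one at a time by uniform concentration reaches only $T\approx n^{1/3}$ (see \S\ref{S:sketch}). To reach $\sqrt n$, we show that the larger errors allowed by such bounds cancel over time.

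\section{Related Work}

Three lines of work are relevant. The first concerns \emph{networks with independent layers}. Trajectory length was proposed as a measure of complexity in \cite{Poole,Raghu}. Finite-width results include the log-normal law for Jacobian-vector products \cite{HN}, the length and volume estimates of \cite{HJR}, the decay of angles between inputs \cite{JN}, and Kac--Rice formulas for activation boundaries \cite{OH}. These arguments condition on the earlier layers and use that the next layer is fresh.

The second concerns \emph{nonlinear iterations of a single random matrix}. Their mean field theory goes back to \cite{SCS}. For a fixed number of steps, the infinite-width limit of recurrent networks is a theorem \cite{Yang}. Its proof uses the Gaussian conditioning technique of \cite{Bolthausen,BM}, which is also our starting point. For the related approximate message passing algorithms, the general bounds of \cite{RV} cover $o(\log n/\log\log n)$ steps. Li and Wei \cite{LW} reach polynomially many steps in specific estimation problems. They combine conditioning with uniform concentration on the span of the iterates, and use a contraction that damps old errors. Our $n^{1/3}$ argument is in the same spirit. At He initialization, however, tangent vectors are not contracted and their errors accumulate.

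The third concerns \emph{linear recurrences}. The closest result is due to Seleznova \cite{Seleznova}, who identified $\sqrt n$ as the depth at which infinite-width predictions fail for linear Gaussian recurrences. There the state is a polynomial in the weights, and its second moment can be computed exactly. Our results locate the same threshold for ReLU networks, where no such formula is available.

We borrow three further ideas. Lemma~\ref{L:uniform} is a local form of the weight distribution condition of \cite{HV}. Lemma~\ref{L:mart} adapts the variational method of \cite{CG} to martingales. Lemma~\ref{L:resolvent} uses the Poisson kernel of a contraction, a classical tool of operator theory \cite{NF}.

\section{Expected Length Distortion}

\subsection{Motivation}
Exploding and vanishing derivatives are a standard obstacle to training recurrent networks \cite{Pascanu}. Initializations meant to avoid them are usually justified at infinite width, where reusing a matrix has no effect on length. For this justification to apply to an actual network, one needs to know how wide the network must be for a given number of steps. With independent layers, the width must be large compared with $T$. We find that with recurrence it must be large compared with $T^2$.

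\subsection{Definitions}\label{S:def}
Let $\sigma(z)=\sqrt2\max\{z,0\}$, applied coordinatewise. Let $\Win\in\R^{n\times\nin}$, $W\in\R^{n\times n}$ and $\Wout\in\R^{\nout\times n}$ have independent centered Gaussian entries, with variances $1/n$, $1/n$ and $1/\nin$ respectively. For an input $u\in\R^{\nin}$, set
\begin{equation}\label{E:net}
x_0=\sigma(\Win u),\qquad x_{t+1}=\sigma(Wx_t),\qquad \mH(u)=x_T,\qquad \mN(u)=\Wout\mH(u).
\end{equation}
By homogeneity, $\mN$ is the usual ReLU network with zero biases, variance $2/\text{fan-in}$ in the hidden layers, and variance $1/\text{fan-in}$ in the linear readout. We call $\mH(u)$ the hidden state.

The \emph{length distortion} of a curve $M$ is $\len(\mN(M))/\len(M)$, and similarly for $\mH$. Lengths and volumes of images are counted with multiplicity. Throughout, we write
\[
\tau=\frac{T}{\sqrt n},\qquad c_*=\Big(\frac2{\nin}\Big)^{1/2}\frac{\Gamma(\frac{\nout+1}2)}{\Gamma(\frac{\nout}2)}.
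\]
The constant $c_*$ is the infinite-width mean distortion in \cite{HJR}.

\subsection{Results}
Informally, our main result is the following.

\begin{theorem}[Length distortion: Mean]\label{T:mean-informal}
For the recurrent network \eqref{E:net}, ignoring powers of $\log n$,
\[
\EE[\text{length distortion}]=
\begin{cases}
c_*\,\big(1+O(T/\sqrt n)\big),& T\ll\sqrt n,\\[2pt]
c_*\exp\big[\Theta(T^2/n)\big],& \sqrt n\ll T\ll n.
\end{cases}
\]
\end{theorem}

The formal statement is Thm.~\ref{T:curves}. With independent layers, the mean is $c_*(1+o(1))$ in both ranges, so the growth in the second range is caused entirely by reusing $W$.

\subsection{Intuitive explanation}\label{S:intuition}
This subsection is heuristic and is not used in the proofs. A ReLU layer reduces the angle between two vectors. Since $x_s$ and $x_t$ are fed to the same layer, the angle between late states becomes small, and the set of active neurons nearly stops changing. The fraction of active neurons then stays close to $\frac12(1+Z/\sqrt n)$ for one standard Gaussian $Z$. Each step multiplies the squared length of a tangent vector by roughly twice this fraction, which suggests
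\[
\text{distortion}\approx(1+Z/\sqrt n)^{T/2}\approx e^{\tau Z/2},\qquad \EE\big[e^{\tau Z/2}\big]=e^{\tau^2/8}.
\]
This explains the scale $\sqrt n$ and the order $T^2/n$, though not the constant. What it leaves out is that the tangent vector is computed from $W$, and could be steered toward directions that $W$ stretches. Most of the proof is devoted to ruling this out.

\section{Further Results}

\subsection{Higher moments}
Below the threshold, the mean also describes the typical network.

\begin{theorem}[Length distortion: Higher moments]\label{T:moments-informal}
Ignore powers of $\log n$. For $T\ll\sqrt n$, the length distortion of $\mH$ has variance $O(T^2/n)$. For every $T$, each of its moments is at most $\exp[O(T/\sqrt n+T^2/n)]$.
\end{theorem}

See Thms.~\ref{T:curves} and \ref{T:volumes} for precise versions.

\subsection{Higher-dimensional volumes}
Preserving the length of each tangent vector also preserves inner products, and hence volumes.

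\begin{theorem}[Volume distortion]\label{T:vol-informal}
Fix $d$ and ignore powers of $\log n$. For $T\ll\sqrt n$, the map $\mH$ multiplies the volume of a $d$-dimensional manifold by $1+O(T/\sqrt n)$, in every $L^p$ with $p<\infty$.
\end{theorem}

The formal statement is Thm.~\ref{T:volumes}.

\section{Formal Statements}
In each theorem, $C$ is a sufficiently large universal constant and $n\ge C$.

\subsection{One-dimensional manifolds}
Put $D(z)=\sqrt2\diag(1_{\{z_i>0\}})$, so that $\sigma(z)=D(z)z$. A state and a tangent vector evolve by
\begin{equation}\label{E:dyn}
D_t=D(Wx_t),\qquad x_{t+1}=D_tWx_t,\qquad v_{t+1}=D_tWv_t .
\end{equation}

\begin{theorem}\label{T:local}
Fix $x_0\ne0$ and a unit vector $v_0$ in $\R^n$, and let $1\le T,\lambda\le n/\log^Cn$. With probability at least $1-e^{-\lambda}$,
\[
\big|\log\norm{v_T}\big|\le\big(\tau^2+\tau\sqrt\lambda\big)\log^Cn .
\]
\end{theorem}

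Taking $v_0=x_0/\norm{x_0}$ gives the same estimate for $\log(\norm{x_T}/\norm{x_0})$.

\begin{theorem}\label{T:curves}
Let $M\subseteq\R^{\nin}\setminus\{0\}$ be a smooth curve of unit length.
\begin{enumerate}
\item[(a)] If $1\le T\le\sqrt n/\log^Cn$, then $\big|\EE[\len(\mN(M))]/c_*-1\big|\le\tau\log^Cn$.
\item[(b)] If $\sqrt n\log^Cn\le T\le n/\log^Cn$, then
\[
\exp\Big[\frac{T^2}{500\,n}\Big]\le\frac{\EE[\len(\mN(M))]}{c_*}\le\exp\Big[\frac{T^2}{n}\log^Cn\Big].
\]
\item[(c)] For all $T,p\ge1$, we have $\EE[\len(\mH(M))^p]\le\exp[C_p(\tau+\tau^2)\log^Cn]$, where $C_p$ depends only on $p$.
\end{enumerate}
\end{theorem}

None of the constants depends on $M$, $\nin$ or $\nout$.

\subsection{Higher-dimensional manifolds}

\begin{theorem}\label{T:volumes}
Let $M\subseteq\R^{\nin}\setminus\{0\}$ be a smooth $d$-dimensional manifold of unit volume, with $d\ge1$. If $1\le T\le\sqrt n/\log^Cn$, then for every $p\ge1$,
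\[
\EE\big[|\vol_d(\mH(M))-1|^p\big]^{1/p}\le C_{d,p}\,\tau\log^Cn ,
\]
where $C_{d,p}$ depends only on $d$ and $p$.
\end{theorem}

\section{Proof Sketch}\label{S:sketch}
We omit logarithms in this outline. Full proofs are in the appendices.

Let the columns of $E$ be obtained by orthonormalizing $x_0,v_0,x_1,v_1,\dots$ in this order. Although $E$ depends on $W$, the matrix $G=WE$ has independent Gaussian entries. It has only $O(T)$ columns, so uniform concentration gives
\[
\norm{D_tWy}^2=\big(1+O(\sqrt{T/n})\big)\norm y^2
\]
for all $y$ in the span of the iterates. Multiplying $T$ such estimates proves that length is preserved for $T\ll n^{1/3}$. The displayed error is attained by some $y$, so going further requires more information about $v_t$.

Suppose that all states after time $h$ are within an angle $O(1/h)$ of each other. The masks $D_t$ then agree with $D_h$ outside $O(n/h)$ coordinates, and the tangent vector obeys a fixed linear recursion with a sparse forcing term. A Fourier transform in time turns $(v_t)$ into a family of approximate eigenvectors of $D_hW$.

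In the basis $E$, this matrix is close to being strictly triangular, because a new Gaussian column is almost orthogonal to everything seen before it. We deduce that the approximate eigenvectors lie in ellipsoids of effective dimension $T/h$, rather than $T$. These ellipsoids are random, but they are \emph{predictable}: their $s$th coordinate is determined before column $s$ of $G$ is revealed. A martingale inequality then improves the average error per step to $\sqrt{T/(hn)}$ (Appendix~\ref{A:core}). The mask $D_h$ is not itself predictable for the early columns, so we split the columns into dyadic blocks and use a different mask on each.

The same estimate, applied to differences of states, shows that angles continue to shrink. This lets us double $h$ until it reaches $\min\{T,n/T\}$, which gives Theorem~\ref{T:local} (Appendix~\ref{A:local}).

For the lower bound, we add $\mu/n$ to every entry of $W$. This change of measure costs $e^{-n\mu^2}$. Since the direction of the state is nearly frozen, it gains a factor $1+c\mu$ at every step. Choosing $\mu$ proportional to $T/n$ gives $\exp[cT^2/n]$ (Appendix~\ref{A:global}).

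\section{Conclusion}
A He-initialized recurrent ReLU network preserves length for about $\sqrt n$ steps, after which the expected length grows like $\exp[T^2/n]$, up to logarithms in the exponent. The conclusion of \cite{HJR} thus extends to recurrent networks for polynomially many steps, but not to all depths.

Several questions remain. First, we have not removed the logarithms or identified a limit law at $T\asymp\sqrt n$. Second, our lower bound on the mean comes from rare weight matrices, and it does not show that a typical network stretches curves beyond the threshold. Third, we assume Gaussian weights, zero biases, and an input that enters only once. Biases or later inputs change how fast the masks settle, and would require a separate analysis. Finally, all our statements concern initialization.

\appendix

\section{Preliminaries}\label{A:prelim}

\subsection{Notation}
Throughout, $n$ is large, and $c,C>0$ denote universal constants that may change from line to line. Matrix norms are operator norms unless marked $F$ for Frobenius. We write $A\lesssim B$ if $A\le B\log^Cn$, and $\tO(B)$ for a quantity whose modulus is $\lesssim B$. In particular, sums over $O(\log n)$ indices are absorbed.

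Let $K$ be a large constant, chosen last. Until the final paragraph of Appendix~\ref{A:local}, the exponents hidden in $\lesssim$ do not depend on $K$. Assume
\[
1\le T\le n/\log^{3K}n,\qquad \log n\le\lambda\le n/\log^{3K}n,
\]
and set
\[
m_*=2T+2,\qquad \eta_m=\frac{m+\lambda}n,\qquad \eta=\eta_{m_*},\qquad \eps_h=\Big(\frac{T/h+\lambda}{n}\Big)^{1/2}.
\]
A \emph{scale} is a power of two $h\in[1,T]$ such that $h\eps_h\le\log^{-K}n$. The number $1$ is a scale, and $h\eps_h$ increases with $h$. The scales are therefore $1,2,4,\dots,h_*$ for some $h_*$. Since $\eta\le4h\eps_h^2$, every scale satisfies
\begin{equation}\label{E:sizes}
\sqrt{\eta/h}\lesssim\eps_h,\qquad \eta\lesssim\eps_h\le1/h .
\end{equation}

\subsection{Revealing the weights}
Apply Gram--Schmidt to $x_0,v_0,\dots,x_T,v_T$ to obtain orthonormal vectors $e_1,\dots,e_{m_*}$. Whenever a vector lies in the span of the previous $e_s$, choose the next basis vector by a fixed measurable rule. Put
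\[
g_s=We_s,\qquad E=[e_1\cdots e_{m_*}],\qquad G=WE,\qquad S_m=\mathrm{span}\{e_1,\dots,e_m\},
\]
and let $\mF_s$ be generated by $g_1,\dots,g_s$. Then $x_t\in S_{2t+1}$ and $v_t\in S_{2t+2}$. By induction, $D_t$ is $\mF_{2t+1}$-measurable and $e_s$ is $\mF_{s-1}$-measurable.

Also by induction, the restriction of $W$ to $S_{s-1}^\perp$ remains Gaussian given $\mF_{s-1}$, because the images of orthogonal directions under a Gaussian matrix are independent. Hence $g_1,\dots,g_{m_*}$ are independent $N(0,I/n)$ vectors.

\subsection{Uniform concentration}
Let $G_m$ consist of the first $m$ columns of $G$, and let $\widetilde G_m=[\,\one/\sqrt n,\ G_m\,]$, where $\one$ is the all-ones vector. For $a\in\R^m$, write $D[a]=D(G_ma)$. For $F\subseteq\{1,\dots,n\}$, let $1_F$ be the coordinate projection.

\begin{lemma}\label{L:uniform}
With probability at least $1-e^{-2\lambda}$, we have $\norm G\le2$, and the following hold for all $m\le m_*$, all $F$, and all nonzero $a,a'\in\R^m$. Here $\alpha$ is the angle between $a$ and $a'$, and expectations are taken with $a,a'$ held fixed.
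\begin{enumerate}
\item[(a)] $\norm{1_FG_m}^2\lesssim|F|/n+\eta_m$.
\item[(b)] For $\Gamma=D[a]^2$, we have $\norm{\widetilde G_m^T\Gamma\widetilde G_m-\EE[\widetilde G_m^T\Gamma\widetilde G_m]}\lesssim\sqrt{\eta_m}$.
\item[(c)] For $\Gamma=D[a]^2-D[a']^2$ and for $\Gamma=(D[a]-D[a'])^2$, the same norm is $\lesssim\sqrt{\alpha\eta_m}+\eta_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The norm $\norm{1_FG_m}$ exceeds $(\sqrt{|F|}+\sqrt m+z)/\sqrt n$ with probability at most $e^{-z^2/2}$. This gives $\norm G\le2$. A union bound over the at most $n^{k}$ sets of each size $k$ gives (a).

For (b), set $\alpha=1$ in what follows. Let $\gamma$ denote a row of $\sqrt nG_m$. Each diagonal entry of $\Gamma$ is a combination, with coefficients $\pm2$, of at most two indicators $1_{\{\gamma\in U\}}$. Here $U$ is the half-space $\{\ip\gamma a>0\}$, the wedge $\{\ip\gamma a>0\ge\ip\gamma{a'}\}$, or the wedge with $a,a'$ exchanged. In each case $\PP(\gamma\in U)\le\alpha$. It suffices to control the average over the $n$ rows of
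\[
f(\gamma)=1_{\{\gamma\in U\}}\ip{(1,\gamma)}{b}^2,
\]
uniformly over unit vectors $a,a',b$.

Splitting according to whether $\ip{(1,\gamma)}b^2\le C\log n$ gives $\EE[f^k]\le k!\,(C\log n)^k(\alpha+n^{-2})$. Put $z=\lceil C(m\log n+\lambda)\rceil$. By Bernstein's inequality, the average is within $\tO(\sqrt{\alpha\eta_m}+\eta_m)$ of its mean, except with probability $2e^{-z}$. This permits a union bound over $m$ and over $n^{-4}$-nets for $a,a',b$.

By the same union bound, for each net point $a$ at most $z$ rows satisfy $|\ip\gamma a|\le n^{-3}$. Since every row has $\norm\gamma\le2\sqrt n$, only such rows can change their indicators when $a,a'$ are rounded to the nets. By (a), they contribute $\tO(\eta_m)$. All other effects of rounding, including the change in the mean, are $O(1/n)$.
\end{proof}

By symmetry, $\EE[G_m^TD[a]^2G_m]=I$ and $\EE[\tr D[a]^2]=n$. The top left entry of $\widetilde G_m^T\Gamma\widetilde G_m$ is $\tr\Gamma/n$. The lemma therefore has the following consequences:
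\begin{gather}
\norm{G_m^TD[a]^2G_m-I}+\big|\tfrac1n\tr D[a]^2-1\big|\lesssim\sqrt{\eta_m},\label{E:one}\\
\norm{G_m^T(D[a]^2-D[a']^2)G_m}+\tfrac1n\big|\tr(D[a]^2-D[a']^2)\big|\lesssim\sqrt{\alpha\eta_m}+\eta_m,\label{E:two}\\
D[a]\text{ and }D[a']\text{ differ in }\tO(n\alpha+n\eta_m)\text{ entries},\label{E:count}\\
\ip{\one}{\sigma(G_ma)}\ge\tfrac12\sqrt n\,\norm a.\label{E:positive}
\end{gather}
For the last one, note that $\sigma(G_ma)=D[a]^2G_ma/\sqrt2$, and that the mean of the left side is $\sqrt{n/\pi}\,\norm a$. By \eqref{E:one}, all of $x_0,\dots,x_T$ are nonzero.

Finally, let $h$ be a scale. Suppose that $\Gamma,B$ are diagonal with bounded entries, and that $\Gamma$ has $\tO(n/h)$ nonzero entries. Then (a) and \eqref{E:sizes} give
\begin{equation}\label{E:sparse}
\norm{\Gamma G}\lesssim h^{-1/2},\qquad \norm{G^TB\Gamma G}\lesssim h^{-1}.
\end{equation}

\subsection{A martingale inequality}

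\begin{lemma}\label{L:mart}
Let $\gamma_1,\gamma_2,\dots$ be finitely many independent standard Gaussians. Let $A_k$ be complex matrices of a common size, with $A_k$ determined by $\gamma_1,\dots,\gamma_{k-1}$, and let $Y=\sum_k\gamma_kA_k$. Fix $d,z>0$. Outside an event of probability $e^{-z}$, the following holds. If there are matrices $P,P'$ with operator norm at most $1$ and squared Frobenius norm at most $d$ such that
\[
\sum_k|a^*A_kb|^2\le\norm{Pa}^2\norm{P'b}^2\qquad\text{for all }a,b,
\]
then $\norm Y\le4\sqrt{d+z}$. The matrices $P,P'$ may depend on all the $\gamma_k$.
\end{lemma}

\begin{proof}
Put $\theta=\sqrt{d+z/2}$ and
\[
\Phi(a,b)=\theta\re(a^*Yb)-\frac{\theta^2}2\sum_k\big(\re a^*A_kb\big)^2 .
\]
For fixed $a,b$, successive conditioning gives $\EE[e^{\Phi(a,b)}]=1$. Let $\pi$ be the law under which $a,b$ are independent centered complex Gaussians with covariance $I/d$. By Markov's inequality, $\int e^\Phi\,d\pi\le e^z$ outside an event of probability $e^{-z}$.

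Given unit vectors $a_0,b_0$, let $\pi'$ be the translate of $\pi$ by $(a_0,b_0)$. Its relative entropy with respect to $\pi$ is $2d$, so Jensen's inequality gives $\int\Phi\,d\pi'\le2d+z$. Under $\pi'$, the variables $\norm{Pa}^2$ and $\norm{P'b}^2$ are independent with means at most $2$. Hence $\theta\re(a_0^*Yb_0)-2\theta^2\le2d+z=2\theta^2$, and $\norm Y\le4\theta$.
\end{proof}

\subsection{A predictable ellipsoid}
The next lemma is deterministic. It places the solutions of a triangular system in an ellipsoid that can be built one coordinate at a time.

\begin{lemma}\label{L:resolvent}
Let $U,Q\in\R^{n\times k}$ have orthonormal columns, and suppose that $H=U^TQ$ is strictly lower triangular. Let $|\zeta|=1$ and $h\ge1$. There is an invertible lower triangular matrix $L\in\CC^{k\times k}$ such that:
\begin{enumerate}
\item[(a)] its first $t$ rows depend only on $\zeta$, $h$ and the leading $t\times t$ corner of $H$;
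\item[(b)] $\norm L^2\le2h$ and $\norm L_F^2\le Ck\log(2h)$;
\item[(c)] whenever $\zeta c=Hc+U^Tf+b$, with $c,b\in\CC^k$ and $f\in\CC^n$,
\[
\norm{L^{-1}c}\le h^{-1/2}\norm c+\sqrt2\,\norm f+\norm{L^*Q^Tf}+\norm{L^*b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A=\bar\zeta H$, which is a nilpotent contraction. For $|z|\le1$, the matrix $R_z=(I-zA)^{-1}$ satisfies
\begin{equation}\label{E:poisson}
R_z+R_z^*-I=R_z(I-|z|^2AA^*)R_z^*\succeq0 .
\end{equation}
For $|\omega|=1$, let $\Omega(\omega)=R_{\bar\omega}+R_{\bar\omega}^*-I$. Its diagonal entries equal $1$. With $d\omega$ the uniform probability measure on the circle, $\int\omega^\ell\,\Omega(\omega)\,d\omega=A^\ell$ for $\ell\ge0$. Set $r=1-1/(2h)$ and
\[
\Pi=\int\frac{\Omega(\omega)}{|1-r\omega|}\,d\omega .
\]
Then $\frac12I\preceq\Pi\preceq2hI$, and each diagonal entry of $\Pi$ equals $\int|1-r\omega|^{-1}d\omega\le C\log(2h)$. Let $\Pi=LL^*$ be the Cholesky factorization. This gives (b). Part (a) holds because powers of triangular matrices and Cholesky factors are both compatible with taking leading corners.

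Write $R=R_r$. We have $R=\int(1-r\omega)^{-1}\Omega\,d\omega$ and $RA=\int\omega(1-r\omega)^{-1}\Omega\,d\omega$. Since $\Omega\succeq0$, Cauchy--Schwarz bounds both $|u^*Ru'|$ and $|u^*RAu'|$ by $\norm{L^*u}\norm{L^*u'}$. Equivalently,
\begin{equation}\label{E:Rbound}
\norm{L^{-1}Ru'}\le\norm{L^*u'},\qquad\norm{L^{-1}RAu'}\le\norm{L^*u'}.
\end{equation}
Moreover, $U^T(I-QQ^T)U=I-AA^*$, and \eqref{E:poisson} gives $R(I-AA^*)R^*\preceq R+R^*\preceq2\Pi$. Thus
\begin{equation}\label{E:Rperp}
\norm{L^{-1}RU^T(I-QQ^T)}\le\sqrt2 .
\end{equation}
The equation in (c) can be rearranged as
\[
c=(1-r)RAc+\bar\zeta RU^T(I-QQ^T)f+RAQ^Tf+\bar\zeta Rb .
\]
Apply \eqref{E:Rbound} and \eqref{E:Rperp} to the four terms, and use $(1-r)\norm L\le h^{-1/2}$.
\end{proof}

\section{The Cancellation Estimate}\label{A:core}

Let $C_0\ge\pi$ be a universal constant, to be fixed in Lemma~\ref{L:angles}. For a scale $h$, consider the condition
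\begin{equation*}
\angle(x_s,x_t)\le C_0/h'\quad\text{for every scale }h'\le h\text{ and all }h'\le s,t\le T.\tag{$\mathsf A_h$}
\end{equation*}
The goal of this appendix is the following proposition.

\begin{proposition}\label{P:core}
There is an event $\mathcal G$ of probability at least $1-e^{-\lambda}$ on which Lemma~\ref{L:uniform} holds and the following is true. Let $h=2^J$ be a scale for which $(\mathsf A_h)$ holds, and put $B_j=D_{2^j}$. Suppose that $\zeta^n=1$, and that $c\in\CC^{m_*}$ and $w\in\CC^n$ satisfy
\begin{equation}\label{E:eigen}
\zeta Ec=B_JGc+w .
\end{equation}
Then
\[
\big|\norm{B_JGc}^2-\norm c^2\big|\lesssim\eps_h\,\Sigma^2,\qquad\text{where}\quad \Sigma^2=\norm c^2+h\norm w^2+h^2\sum_{j=0}^J\norm{G^TB_jw}^2 .
\]
\end{proposition}

\subsection{Blocks and the good event}
Fix a scale $h=2^J$ and a root of unity $\zeta$, and write $\eps=\eps_h$. For $0\le j\le J$, put $h_j=2^j$ and $m_j=2h_j+1$, so that $B_j$ is $\mF_{m_j}$-measurable. Split the column indices into the blocks
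\[
I_{-1}=\{1,2,3\},\qquad I_j=(m_j,m_{j+1}]\ \ (0\le j<J),\qquad I_J=(m_J,m_*].
\]
Thus $B_j$ is known before any column in $I_j$ is revealed. Setting $h_{-1}=1$, we have $|I_j|\le3h_jT/h$ for every $j$.

Fix $j\ge0$. Define unit vectors $q_t$, for $t\in I_j$, recursively. Let $P_t$ be the orthogonal projection onto
\[
\mathrm{span}\big(\{e_s:s\le t\}\cup\{B_jg_s:s<t\}\cup\{q_s:s\in I_j,\ s<t\}\big),
\]
and write
\begin{equation}\label{E:q}
B_jg_t=P_tB_jg_t+\nu_tq_t,\qquad \nu_t\ge0,\quad P_tq_t=0 .
\end{equation}
If $\nu_t=0$, choose $q_t$ by a fixed measurable rule. The projections $P_t$ increase with $t\in I_j$, are $\mF_{t-1}$-measurable, and have rank at most $3m_*$.

Let $E_j$ and $Q_j$ have columns $e_t$ and $q_t$, for $t\in I_j$. Both have orthonormal columns. The matrix $E_j^TQ_j$ is strictly lower triangular, and its row $t$ is $\mF_{t-1}$-measurable. Let $L_j$ be the matrix given by Lemma~\ref{L:resolvent} for $E_j,Q_j,\zeta,h_j$, and let $L_{-1}=I$. Then row $t$ of $L_j$ is $\mF_{t-1}$-measurable, and
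\begin{equation}\label{E:L}
\norm{L_j}^2\le2h_j,\qquad\norm{L_j}_F^2\lesssim h_jT/h .
\end{equation}

For $-1\le i\le j\le J$ with $j\ge0$, a \emph{noise matrix} is a matrix
\[
Z=\big(1_{\{s<t\}}\ip{u_s}{B_jg_t}\big)_{s\in I_i,\,t\in I_j},
\]
where the family $(u_s)$ is $(e_s)$, or $(B_jg_s)$, or, when $i=j$, the family $(q_s)$.

\begin{lemma}\label{L:noise}
Outside an event of probability $e^{-2\lambda}$, if $\norm G\le2$, then the following hold for all scales $h$, all $\zeta$ with $\zeta^n=1$, and all $-1\le i\le j\le J$ with $j\ge0$.
\begin{enumerate}
\item[(a)] Every noise matrix satisfies $\norm{L_i^*ZL_j}\lesssim\eps\sqrt{h_ih_j}$.
\item[(b)] The matrix with columns $P_tB_jg_t$, for $t\in I_j$, has norm $\lesssim\sqrt\eta$.
\item[(c)] $\norm{B_jg_t}^2=\frac1n\tr B_j^2+\tO(\eps)$ for $t\in I_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{L:mart} with $z=5\lambda$, taking the $\gamma_k$ to be the entries of $\sqrt nG$, listed column by column. For (a),
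\[
a^*L_i^*ZL_jb=\sum_{t\in I_j}(L_jb)_t\Big(\sum_{s\in I_i,\,s<t}\overline{(L_ia)_s}\,u_s\Big)^TB_jg_t .
\]
The coefficient of $g_t$ is $\mF_{t-1}$-measurable. When $\norm G\le2$, the matrix with columns $u_s$ has squared norm at most $8$. The squared coefficients of the $\gamma_k$ then sum to at most $\frac{16}n\norm{L_ia}^2\norm{L_jb}^2$. After rescaling, Lemma~\ref{L:mart} applies with $P=L_i/\sqrt{2h_i}$, $P'=L_j/\sqrt{2h_j}$ and $d\lesssim T/h$, by \eqref{E:L}. This proves (a).

For (b), the corresponding sum is at most $\frac2n\norm{Pa}^2\norm b^2$, where $P$ is the last of the projections $P_t$. Apply the lemma with $P'=I$ and $d=3m_*$. Part (c) is the chi-squared tail bound conditional on $\mF_{t-1}$, since $\sqrt{\lambda/n}\le\eps$. In total there are at most $n^2$ estimates, each failing with probability at most $e^{-5\lambda}$, and $\lambda\ge\log n$.
\end{proof}

Let $\mathcal G$ be the event on which the conclusions of Lemmas~\ref{L:uniform} and \ref{L:noise} hold. Everything up to the end of Appendix~\ref{A:local} is deterministic on $\mathcal G$.

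\subsection{Proof of Proposition \ref{P:core}}
Let $c_j$ be the restriction of $c$ to $I_j$, extended by zero when needed. Write $c_{<j}=\sum_{i<j}c_i$ and $c_{\le j}=c_{<j}+c_j$. Define
\[
X=\max_{-1\le j\le J}\sqrt{h_j}\,\norm{L_j^{-1}c_j}.
\]
By \eqref{E:L}, $\norm c\lesssim X$. By Lemma~\ref{L:noise}(a), every noise matrix satisfies
\begin{equation}\label{E:forms}
\norm{L_i^*Zc_j}\lesssim\sqrt{h_i}\,\eps X,\qquad|c_i^*Zc_j|\lesssim\eps X^2 .
\end{equation}
We first prove the desired bound with $X$ in place of $\Sigma$. We then show that $X\lesssim\Sigma$.

\paragraph{Step 1: the quadratic form.}
For $0\le j<J$, the states $x_{h_j}$ and $x_{h_{j+1}}$ lie in $S_{m_{j+1}}$, at an angle of at most $C_0/h_j$. Also $\eta_{m_{j+1}}/h_j\lesssim\lambda/n\le\eps^2$. So \eqref{E:two} gives
\begin{equation}\label{E:switch}
\norm{G_{m_{j+1}}^T(B_{j+1}^2-B_j^2)G_{m_{j+1}}}+\tfrac1n\big|\tr(B_{j+1}^2-B_j^2)\big|\lesssim\eps .
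\end{equation}
For $B_0$, estimate \eqref{E:one} applies with $m=3$ and has error $\tO(\eps)$. Summing the traces, we get $\frac1n\tr B_j^2=1+\tO(\eps)$ for all $j$. Lemma~\ref{L:noise}(b,c) and \eqref{E:sizes} now give
\begin{equation}\label{E:diag}
\norm{B_jg_t}^2=1+\tO(\eps),\qquad\nu_t=1+\tO(\eps)\qquad(t\in I_j).
\end{equation}

Consider
\[
\Phi_j^-=\norm{B_jGc_{<j}}^2-\norm{c_{<j}}^2,\qquad\Phi_j^+=\norm{B_jGc_{\le j}}^2-\norm{c_{\le j}}^2 .
\]
We have $|\Phi_0^-|\lesssim\eps\norm c^2$ by \eqref{E:one}, and $|\Phi_{j+1}^--\Phi_j^+|\lesssim\eps\norm c^2$ by \eqref{E:switch}. The difference $\Phi_j^+-\Phi_j^-$ consists of diagonal terms, which \eqref{E:diag} controls, and terms $2\re c_i^*Zc_j$ with $i\le j$ and $u_s=B_jg_s$, which \eqref{E:forms} controls. Hence
\begin{equation}\label{E:Phi}
|\Phi_j^-|+|\Phi_j^+|\lesssim\eps X^2\qquad(0\le j\le J).
\end{equation}
The quantity to be bounded in the proposition is $|\Phi_J^+|$.

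\paragraph{Step 2: the influence of earlier blocks.}
Fix $j\ge0$, and rewrite \eqref{E:eigen} as
\begin{equation}\label{E:eigen-j}
\zeta Ec=B_jGc_{<j}+\sum_{i\ge j}B_iGc_i+w_j,
\end{equation}
where
\[
w_j=w+(B_J-B_j)Gc_{<j}+\sum_{i\ge j}(B_J-B_i)Gc_i .
\]
By $(\mathsf A_h)$ and \eqref{E:count}, each difference of masks here has $\tO(n/h_j)$ nonzero entries. By \eqref{E:sparse} and the definition of $\Sigma$,
\begin{equation}\label{E:wj}
\norm{w_j}\lesssim\Sigma/\sqrt{h_j},\qquad\norm{G^TB_jw_j}\lesssim\Sigma/h_j .
\end{equation}
Let $r_j=\zeta Ec_{<j}-B_jGc_{<j}$. Expanding $\norm{\zeta Ec_{<j}-r_j}^2$ gives
\[
\norm{r_j}^2=\Phi_j^-+2\re\ip{\zeta Ec_{<j}}{r_j}.
\]
Since the columns of $E$ are orthonormal, \eqref{E:eigen-j} shows that
\[
\ip{\zeta Ec_{<j}}{r_j}=\sum_{i\ge j}\ip{\zeta Ec_{<j}}{B_iGc_i}+\ip{B_jGc_{<j}+r_j}{w_j}.
\]
The sum is $\tO(\eps X^2)$, by \eqref{E:forms} with $u_s=e_s$. The last term has modulus at most $\norm c\norm{G^TB_jw_j}+\norm{r_j}\norm{w_j}$. Using \eqref{E:Phi} and \eqref{E:wj}, we conclude that
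\begin{equation}\label{E:flux}
\norm{r_j}\lesssim\sqrt\eps\,X+\Sigma/\sqrt{h_j}.
\end{equation}

\paragraph{Step 3: bounding $X$.}
Let $N_j$ have columns $B_jg_t-q_t$, for $t\in I_j$. By \eqref{E:q}, \eqref{E:diag} and Lemma~\ref{L:noise}(b),
\[
\norm{N_j}\lesssim\sqrt\eta+\eps\lesssim h^{-1/2}.
\]
Applying $E_j^T$ to \eqref{E:eigen-j} gives
\[
\zeta c_j=E_j^TQ_jc_j+E_j^Tf+b,\qquad f=N_jc_j+w_j-r_j,\qquad b=\sum_{i>j}E_j^TB_iGc_i .
\]
We bound the terms in Lemma~\ref{L:resolvent}(c). By \eqref{E:wj}, \eqref{E:flux} and \eqref{E:forms},
\[
\norm f\lesssim\sqrt\eps\,X+\Sigma/\sqrt{h_j},\qquad\norm{L_j^*b}\lesssim\sqrt{h_j}\,\eps X .
\]
The three parts of $Q_j^Tf$ are handled separately.
\begin{itemize}
\item The vector $r_j$ lies in the range of every $P_t$ with $t\in I_j$, so $Q_j^Tr_j=0$.
\item The matrix $Q_j^TN_j$ is the sum of $\diag(\nu_t-1)$ and the noise matrix with $u_s=q_s$. Therefore $\norm{L_j^*Q_j^TN_jc_j}\lesssim\sqrt{h_j}\,\eps X$.
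\item We have $\norm{Q_j^Tw_j}\le\norm{G^TB_jw_j}+\norm{N_j}\norm{w_j}\lesssim\Sigma/h_j$. Therefore $\norm{L_j^*Q_j^Tw_j}\lesssim\Sigma/\sqrt{h_j}$.
\end{itemize}
Lemma~\ref{L:resolvent}(c) now yields
\[
\sqrt{h_j}\,\norm{L_j^{-1}c_j}\lesssim\Sigma+\big(\sqrt{h\eps}+h\eps\big)X .
\]
This also holds trivially for $j=-1$. Take the maximum over $j$. Since $h\eps\le\log^{-K}n$, for large $K$ the term involving $X$ can be absorbed on the left. Thus $X\lesssim\Sigma$, and \eqref{E:Phi} completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{T:local}}\label{A:local}

We first transfer Proposition~\ref{P:core} from frequencies to time.

\begin{lemma}\label{L:window}
On $\mathcal G$, let $h$ be a scale for which $(\mathsf A_h)$ holds, and let $0\le a\le b\le\min\{a+h,T\}$ be integers. Suppose that $y_a,\dots,y_b\in S_{m_*}$ satisfy $y_{t+1}=\widetilde D_tWy_t$. Here each $\widetilde D_t$ is diagonal, has entries in $[0,\sqrt2]$, and differs from $D_t$ in $\tO(n/h)$ entries. Then
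\[
\Big|\sum_{t=a}^{b-1}\big(\norm{D_tWy_t}^2-\norm{y_t}^2\big)\Big|\lesssim h\eps_h\max_{a\le t\le b}\norm{y_t}^2 .
\]
\end{lemma}

\begin{proof}
Assume that the maximum is $1$, and write $y_t=Ec_t$, where $t$ now indexes time. Let $\psi(x)=\sin(\frac\pi2\log_2x)$ on $[1,4]$ and $\psi=0$ elsewhere. For each scale $k\le h$, set
\[
\chi_k(t)=\psi\big(\min\{t-a,\,b-t\}/k\big).
\]
This function is $O(1/k)$-Lipschitz, and it is supported on $O(k)$ integers in $[a+k,b-k]$. We have $\sum_k\chi_k^2\le1$, with equality on $[a+2,b-2]$. By \eqref{E:one}, the remaining $O(1)$ times contribute $\tO(\sqrt\eta)=\tO(\eps_1)$. Since $k\eps_k$ increases with $k$, it suffices to prove, for $\chi=\chi_k$, that
\begin{equation}\label{E:smooth}
\Big|\sum_t\chi(t)^2\big(\norm{D_tGc_t}^2-\norm{c_t}^2\big)\Big|\lesssim k\eps_k .
\end{equation}

On the support of $\chi$ we have $t\ge k$, so $\angle(x_t,x_k)\le C_0/k$. By \eqref{E:two} and \eqref{E:sizes}, we may replace $D_t$ by $D_k$ in \eqref{E:smooth}. Put $\tilde c_t=\chi(t)c_t$. Then
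\[
E\tilde c_{t+1}=D_kG\tilde c_t+w_t,\qquad w_t=\chi(t)(\widetilde D_t-D_k)Gc_t+\big(\chi(t+1)-\chi(t)\big)y_{t+1}.
\]
Extend $\tilde c_t$ and $w_t$ by zero, so that the first identity holds for all integers $t$. Only $O(k)$ of the $w_t$ are nonzero. By \eqref{E:count} and \eqref{E:sparse},
\[
\norm{w_t}\lesssim k^{-1/2},\qquad\norm{G^TB_jw_t}\lesssim k^{-1}.
\]

For $\zeta^n=1$, the transforms $\hat c=\sum_t\zeta^{-t}\tilde c_t$ and $\hat w=\sum_t\zeta^{-t}w_t$ satisfy $\zeta E\hat c=D_kG\hat c+\hat w$. Apply Proposition~\ref{P:core} at scale $k$ and average over $\zeta$. Since $T<n$, Parseval's identity gives
\[
\Big|\sum_t\big(\norm{D_kG\tilde c_t}^2-\norm{\tilde c_t}^2\big)\Big|\lesssim\eps_k\sum_t\Big(\norm{\tilde c_t}^2+k\norm{w_t}^2+k^2\sum_j\norm{G^TB_jw_t}^2\Big)\lesssim k\eps_k .\qedhere
\]
\end{proof}

For $y_t=x_t$ or $y_t=v_t$, the sum in the lemma telescopes. The factor $\tO(h\eps_h)$ is as small as we wish when $K$ is large. Applying the lemma at every intermediate endpoint therefore gives $\max_t\norm{y_t}^2\le2\norm{y_a}^2$, and then
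\begin{equation}\label{E:window-norm}
\norm{y_b}^2=\big(1+\tO(h\eps_h)\big)\norm{y_a}^2\qquad(y=x\text{ or }v,\quad 0\le b-a\le h).
\end{equation}

It remains to verify the angle condition.

\begin{lemma}\label{L:angles}
For a suitable universal $C_0$, the condition $(\mathsf A_h)$ holds on $\mathcal G$ for every scale $h$.
\end{lemma}

\begin{proof}
The vectors $x_t$ with $t\ge1$ have nonnegative entries, so the angles between them are at most $\pi/2$. This gives $(\mathsf A_1)$. Assume $(\mathsf A_h)$, and fix $s,k$ with $2h\le s\le s+k\le T$. Write $\alpha_t=\angle(x_t,x_{t+k})$. We know that $\alpha_t\le C_0/h$ for $s-h\le t\le s$, and we must show that $\alpha_s\le C_0/(2h)$.

Fix $a\in[s-h,s]$. For $a\le t\le s$, put
\[
p_t=\frac{x_t}{\norm{x_a}},\qquad p_t'=\frac{x_{t+k}}{\norm{x_{a+k}}},\qquad y_t=p_t'-p_t .
\]
By \eqref{E:window-norm}, the norms of $p_t$ and $p_t'$ lie in $[\frac12,2]$. With $D_{t,u}=D(W(p_t+uy_t))$, we have
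\[
y_{t+1}=\sigma(Wp_t')-\sigma(Wp_t)=\widetilde D_tWy_t,\qquad\widetilde D_t=\int_0^1D_{t,u}\,du .
\]
The matrix $\widetilde D_t$ agrees with $D_t$ wherever $D_{t+k}$ does. By \eqref{E:count}, Lemma~\ref{L:window} applies to $(y_t)$.

Next, use the identity
\[
\widetilde D_t^2-D_t^2=\int_0^1(D_{t,u}^2-D_{t,0}^2)\,du-\frac12\int_0^1\!\!\int_0^1(D_{t,u}-D_{t,u'})^2\,du\,du' .
\]
Lemma~\ref{L:uniform}(c) applies to each integrand, with angle at most $C_0/h$. Together with \eqref{E:sizes}, it gives
\begin{equation}\label{E:step}
\norm{y_{t+1}}^2=\norm{D_tWy_t}^2-\Delta_t+\tO(\eps_h)\norm{y_t}^2 ,
\end{equation}
where $\Delta_t$ is the mean of $\norm{D_tWy_t}^2-\norm{y_{t+1}}^2$ when $p_t,p_t'$ are held fixed and $W$ is redrawn. For fixed $p,p'$ at angle $\alpha$, the arc-cosine formula \cite{CS} reads
\[
\EE\ip{\sigma(Wp)}{\sigma(Wp')}=\frac{\norm p\norm{p'}}\pi\big(\sin\alpha+(\pi-\alpha)\cos\alpha\big).
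\]
Consequently, for a universal $c>0$,
\[
\Delta_t=\frac2\pi\norm{p_t}\norm{p_t'}(\sin\alpha_t-\alpha_t\cos\alpha_t)\ge c\,\alpha_t^3 .
\]

Sum \eqref{E:step} and apply Lemma~\ref{L:window}. For $K$ large and all $a\le b\le s$,
\[
\norm{y_b}^2+c\sum_{t=a}^{b-1}\alpha_t^3\le\norm{y_a}^2+\frac12\max_{a\le t\le s}\norm{y_t}^2 .
\]
Since $\norm{y_a}\le\alpha_a$, it follows that
\[
\max_{a\le t\le s}\norm{y_t}^2\le2\alpha_a^2,\qquad c\sum_{t=a}^{s-1}\alpha_t^3\le2\alpha_a^2 .
\]
As $\sin\alpha_s\le\norm{y_s}/\norm{p_s}$, the first inequality gives $\alpha_s\le5\alpha_a$ for every $a\in[s-h,s]$. The second, with $a=s-h$, then gives $ch(\alpha_s/5)^3\le2C_0^2/h^2$. Thus
\[
\alpha_s\le5(2/c)^{1/3}C_0^{2/3}/h .
\]
The constant $c$ does not depend on $C_0$, so the right side is at most $C_0/(2h)$ once $C_0$ is large enough.
\end{proof}

Now fix $K$, and allow $\lesssim$ to depend on it. By maximality of $h_*$, either $2h_*>T$ or $2h_*\eps_{2h_*}>\log^{-K}n$. In the first case, $\eps_{h_*}\lesssim\sqrt{\lambda/n}$. In the second, $\eps_{h_*}\le1/h_*\lesssim T/n+\sqrt{\lambda/n}$. In both cases,
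\begin{equation}\label{E:hstar}
\eps_{h_*}\lesssim\frac Tn+\sqrt{\frac\lambda n},\qquad\frac1{h_*}\lesssim\frac1T+\frac Tn+\sqrt{\frac\lambda n}.
\end{equation}
Multiplying \eqref{E:window-norm} over $\lceil T/h_*\rceil$ consecutive windows, we obtain on $\mathcal G$
\[
\big|\log\norm{v_T}\big|\lesssim T\eps_{h_*}\lesssim\tau^2+\tau\sqrt\lambda .
\]
For $1\le\lambda<\log n$, use the bound at $\lambda=\log n$. This proves Theorem~\ref{T:local}.\hfill$\square$

\section{Proofs of Theorems \ref{T:curves} and \ref{T:volumes}}\label{A:global}

For a Lipschitz function $z$, the derivative of $\max\{z,0\}$ equals $1_{\{z>0\}}z'$ almost everywhere. So at almost every $u\in M$, the derivative of $\mH$ along a unit tangent vector $u'$ is the vector $v_T$ of \eqref{E:dyn}, started from
\[
x_0=\sigma(\Win u),\qquad v_0=D(\Win u)\Win u' .
\]
This pair is independent of $W$, and $v_0=0$ whenever $x_0=0$. Flipping the signs of the rows of $\Win$ shows that $\norm{v_0}^2$ is distributed as $\frac2n\chi^2_k$, where $k$ is $\mathrm{Bin}(n,\frac12)$. In particular, $\norm{v_0}-1$ has $L^p$ norm at most $C_p/\sqrt n\le C_p\tau$. Finally, $\EE\norm{\Wout v}=c_*\norm v$ for fixed $v$, so
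\begin{equation}\label{E:readout}
\EE[\len(\mN(M))]=c_*\,\EE[\len(\mH(M))].
\end{equation}

\subsection{Upper bounds and concentration}
First take $x_0\ne0$ and a unit vector $v_0$ to be fixed. Let $\Lambda=\log^Cn$, with $C$ as in Theorem~\ref{T:local}. We have $\norm{v_T}\le(\sqrt2\norm W)^T$ and $\EE\norm W\le2$. Gaussian concentration of $\norm W$ gives the crude bound
\begin{equation}\label{E:crude}
\EE\norm{v_T}^p\le\exp\big[2pT+p^2\tau^2\big].
\end{equation}

Suppose that $T\le n/(20p\Lambda)$, and let $\mathcal E$ be the event in Theorem~\ref{T:local} for $\lambda=n/\Lambda$. By Cauchy--Schwarz and \eqref{E:crude},
\[
\EE\big[(1+\norm{v_T}^p)1_{\mathcal E^c}\big]\le2e^{-n/(4\Lambda)}.
\]
By Theorem~\ref{T:local}, the variable $|\log\norm{v_T}|\,1_{\mathcal E}$ is stochastically dominated by $\Lambda(\tau^2+\tau\sqrt{1+\xi})$, where $\xi$ is a standard exponential variable. Since $\sqrt{1+\xi}$ is sub-Gaussian, we get
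\begin{gather}
\EE\norm{v_T}^p\le\exp\big[C_p\Lambda^2(\tau+\tau^2)\big],\label{E:moment}\\
\EE\big[\,|\norm{v_T}-1|^p\,\big]^{1/p}\le C_p\Lambda\tau\qquad\text{if }\Lambda\tau\le1 .\label{E:near}
\end{gather}
If instead $T>n/(20p\Lambda)$, then $T\le20p\Lambda\tau^2$, and \eqref{E:moment} follows from \eqref{E:crude}. In that case $\Lambda\tau\le1$ forces $n$ to be bounded in terms of $p$, so \eqref{E:near} holds after enlarging $C_p$. Conditioning on $\Win$, we see that both estimates extend to the random pair $(x_0,v_0)$ above.

As in \cite{HJR}, Jensen's inequality along $M$ turns these pointwise estimates into global ones. Estimate \eqref{E:moment} gives Theorem~\ref{T:curves}(c) and, with \eqref{E:readout}, the upper bound in (b). Estimate \eqref{E:near} gives (a).

For Theorem~\ref{T:volumes}, take an orthonormal tangent frame $u_1',\dots,u_d'$ at $u$, and let $A$ be the Gram matrix of its image under the derivative of $\mH$. Apply \eqref{E:near} to the vectors $u_i'$ and $(u_i'\pm u_j')/\sqrt2$. By polarization, each entry of $A-I$ has $L^p$ norm at most $C_p\Lambda\tau$, for every $p$. H\"older's inequality gives the same bound for $\det A-1$, with a constant $C_{d,p}$. The volume element satisfies $|\sqrt{\det A}-1|\le|\det A-1|$. Integrating over $M$ proves the theorem.\hfill$\square$

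\subsection{The lower bound}
Assume that $\sqrt n\log^Cn\le T\le n/\log^Cn$, with $C$ large compared with all previous exponents.

\begin{lemma}\label{L:growth}
For every fixed nonzero $x_0$ with nonnegative entries, $\EE\norm{x_T}\ge\frac14e^{\tau^2/400}\norm{x_0}$.
\end{lemma}

\begin{proof}
Put $\mu=T/(20n)$. Let $\PP_\mu$ be the law of $W=W^0+\frac\mu n\one\one^T$, where $W^0$ has the original law. The density of $\PP_\mu$ with respect to $\PP$ has second moment $e^{n\mu^2}$. By Cauchy--Schwarz, for every event $\mathcal E$,
\begin{equation}\label{E:tilt}
\PP_\mu(\mathcal E)^2\le e^{n\mu^2}\,\PP(\mathcal E)=e^{\tau^2/400}\,\PP(\mathcal E).
\end{equation}
Fix any unit vector $v_0$, and apply Lemma~\ref{L:angles} with $\lambda=\tau^2$. By \eqref{E:tilt}, the condition $(\mathsf A_{h_*})$ holds with $\PP_\mu$-probability $1-o(1)$. By \eqref{E:hstar}, $1/h_*\lesssim T/n$.

Under $\PP_\mu$, each $e_s$ is a function of $W^0e_1,\dots,W^0e_{s-1}$. Hence $G^0=W^0E$ has independent $N(0,1/n)$ entries, and we may apply Lemma~\ref{L:uniform} to it with $\lambda=\log n$. We work on the intersection of these two events, which has $\PP_\mu$-probability at least $\frac12$.

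Write $x_t/\norm{x_t}=Ea_t$, and let $\rho(a)=\norm{\sigma(G^0a)}^2$. The function $\rho$ is continuously differentiable, with gradient $2(G^0)^TD(G^0a)^2G^0a$. By \eqref{E:one}, its restriction to the unit sphere of $\R^m$ is $\tO(\sqrt{m/n})$-Lipschitz, and $\rho(a_1)=1+\tO(n^{-1/2})$.

Given $1\le t\le T$, let $h$ be the largest scale with $h\le t$, and follow the chain $a_1,a_2,a_4,\dots,a_h,a_t$. A link that starts at a scale $k<h_*$ has angle $O(1/k)$ and lies in dimension $O(k)$. A link that starts at $h_*$ has angle $O(1/h_*)$ and lies in dimension $O(T)$. Therefore
\[
|\rho(a_t)-1|\lesssim\frac1{\sqrt n}+\frac1{h_*}\sqrt{\frac Tn}\lesssim\frac1{\sqrt n}+\Big(\frac Tn\Big)^{3/2}.
\]
By the assumed range of $T$, this gives $\rho(a_t)=1+o(\mu)$, uniformly for $1\le t\le T$. Also $\rho(a_0)=1+o(1)$ by \eqref{E:one}.

The growth factor at step $t$ is
\[
\frac{\norm{x_{t+1}}}{\norm{x_t}}=\norm{\sigma(G^0a_t+\beta_t\one)},\qquad\beta_t=\frac{\mu\ip{\one}{x_t}}{n\norm{x_t}}\in\Big[0,\frac\mu{\sqrt n}\Big].
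\]
It lies in $[\frac12,2]$. By \eqref{E:positive} and the monotonicity of $\sigma$, it follows that $\ip\one{x_{t+1}}\ge\frac14\sqrt n\norm{x_{t+1}}$. So $\beta_t\ge\mu/(4\sqrt n)$ for $t\ge1$. The convexity of $\sigma^2$ and \eqref{E:positive} then give, for $t\ge1$,
\[
\frac{\norm{x_{t+1}}^2}{\norm{x_t}^2}\ge\rho(a_t)+2\sqrt2\,\beta_t\ip{\one}{\sigma(G^0a_t)}\ge1-o(\mu)+\frac{\sqrt2}4\mu\ge1+\frac\mu4 .
\]
Since $\mu\to0$ and $\mu T\to\infty$, we conclude that $\norm{x_T}\ge e^{\mu T/10}\norm{x_0}=e^{\tau^2/200}\norm{x_0}$. By \eqref{E:tilt}, this inequality has $\PP$-probability at least $\frac14e^{-\tau^2/400}$.
\end{proof}

To finish, we pass from the state to a tangent vector. Fix $u\in M$ with unit tangent $u'$, and put $z=\Win u/\norm u$. In distribution, $\Win u'=az+b\xi$, where $a^2+b^2=1$ and $\xi\sim N(0,I/n)$ is independent of $(z,W)$. The matrix
\[
A=D_{T-1}W\cdots D_0W\,D(z)
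\]
depends only on $(z,W)$. It satisfies $v_T=A(az+b\xi)$ and $Az=x_T/\norm u$.

Average out the component of $\xi$ orthogonal to $z$. By Jensen's inequality, with $\gamma$ a standard Gaussian,
\[
\EE_\xi\norm{v_T}\ge\norm{Az}\;\EE_\gamma\Big|a+\frac{b\gamma}{\sqrt n\norm z}\Big|\ge\frac12\norm{Az}\min\Big\{1,\frac1{\sqrt n\norm z}\Big\}.
\]
With probability at least $\frac12$, we have $\norm z\le2$ and $\norm{\sigma(z)}\ge\frac12$. Apply Lemma~\ref{L:growth} conditionally on $z$, with initial state $\sigma(z)$. This gives
\[
\EE\norm{v_T}\ge\frac{e^{\tau^2/400}}{64\sqrt n}\ge e^{\tau^2/500},
\]
because $\tau\ge\log^Cn$. Integrating along $M$ and using \eqref{E:readout} proves the lower bound in Theorem~\ref{T:curves}(b).\hfill$\square$

\end{document}
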